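\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{note}{Note}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gr}{\mathrm{gr}}

\begin{document}

\title{One Ranking for All Budgets:\\ Greedy Reliability Attacks on Power Indices in Coverage Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power index of a player can be lowered by paying, at linear cost, to change the reliabilities of the other players. We ask whether these players can be ranked once, before the budget is known. We study coverage games, which include full credit games and the neighborhood and distance centrality games on arbitrary networks.

For the Shapley value, the greedy ranking with budget $2.31B$ does at least as well as the optimal attack with budget $B$, for every $B$. Unless P${}={}$NP, no polynomial-time algorithm achieves a factor below $1.593$, even if it is told $B$. We also characterize the nondegenerate semivalues for which the greedy ranking needs only a constant factor. They are those satisfying a doubling condition, which the Banzhaf value violates.
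\end{abstract}

\section{Introduction}

An agent's power in a multi-agent system depends on who else shows up. \emph{Reliability games} \cite{BMFT} model this by letting each player participate with some probability. Following a suggestion in \cite{BSS}, Istrate, Bonchi\c{s} and Br\^{\i}ndu\c{s}escu \cite{IBB} studied an attacker who pays to change these probabilities in order to lower the Shapley value of a chosen player.

Their optimal attacks on complete graphs, stars and two-author credit games have a convenient form. There is one \emph{ranking} of the players, and the attacker follows it until the money runs out. Such a ranking can be used when funds arrive gradually, and it also says which players matter most to the victim. However, \cite{IBB} observed that already on a cycle the best order may depend on the budget.

This suggests the question that we study: \textbf{how much extra budget does an attacker need in order to follow one ranking and still match every optimal attack?} We call this factor the \emph{overhead} of the ranking. The optimal effect must be matched exactly, so this is a submodular cover problem. For such problems the general guarantee for the greedy algorithm is logarithmic \cite{Wolsey}, and Set Cover rules out an efficient constant factor \cite{DS}. For the Shapley value in coverage games, we show that the answer is nevertheless a small absolute constant.

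\medskip\noindent\textbf{Contributions and outline}
Sections~\ref{s:problem} and~\ref{s:tech} describe the problem, and Section~\ref{s:formulas} gives the formulas that we use.

In Section~\ref{s:shapley} we show that the greedy ranking has overhead less than $2.31$ for the Shapley value. This holds for every coverage game, all baseline reliabilities and all linear costs. It gives a constant-factor approximation for the cheapest way to bring a Shapley value down to a prescribed level. The worst-case overhead of the greedy ranking is at least $1.647$, and any factor below $1.593$ is NP-hard to achieve, with or without rankings.

In Section~\ref{s:semi} we consider all semivalues given by a measure that is not concentrated on $\{0,1\}$. We identify a parameter $\kappa$ of the index such that the worst-case overhead of the greedy ranking is finite exactly when $\kappa$ is. The overhead is then of order $\log\kappa$, with the upper constant depending on one further parameter of the index.

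Section~\ref{s:proofs} contains the proofs. The main tool is a potential function that moves gradually between two bounds on the value of the current attack. As a by-product, sequential proportional approval voting with $\lceil 7k/4\rceil$ seats attains the optimal score for $k$ seats.

\section{Problem Statement and Choice of Games}\label{s:problem}

In a \emph{coverage game} there are finitely many \emph{papers} $k$, each with a weight $w_k\ge0$ and a set of \emph{authors}. A coalition is worth the total weight of the papers on which it has an author. This is the full credit game $\Gamma_{FC}$ of \cite{Karpov,IBB}.

The centrality games $\Gamma_{NC_1}$ and $\Gamma_{NC_3}$ of \cite{Michalak,IBB} are special cases. There is one unit-weight paper for each node $u$. Its authors are, respectively, the closed neighborhood of $u$ and the nodes within the cutoff distance of $u$.\footnote{We do not treat the threshold game $\Gamma_{NC_2}$. The monotonicity stated for it in \cite[Corollary 1]{IBB} can fail: on the path $x,u,z$ with threshold $2$, the Shapley value of $x$ is $p_x(1+p_z/2-p_up_z/3)$, which increases with $p_z$.}

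The Shapley value splits each paper equally among its participating authors. One therefore attacks a player $x$ by making its coauthors \emph{more} reliable. Some overhead is unavoidable even with three players.

\begin{example}
Player $x$ is fully reliable. It has a paper of weight $3$ with $a$ and $b$, and a paper of weight $2$ with $b$ alone. Both coauthors start with reliability $0$. Raising them to $1$ costs $1/2$ for $a$ and $1$ for $b$. The Shapley value of $x$ is initially $5$. It becomes $7/2$ if $a$ is raised, $5/2$ if $b$ is raised, and $2$ if both are.

The ranking $(b,a)$ spends $3/5$ to reach $7/2$, which can be done for $1/2$. The ranking $(a,b)$ spends $1/2+2/3$ to reach $5/2$, which can be done for $1$. So every ranking has overhead at least $7/6$.
\end{example}

The choice of games matters. In the \emph{full obligation} game a coalition earns a paper only if it contains all its authors. Let all reliabilities start at $1$, and let lowering them have unit slope. The Shapley value of $x$ vanishes exactly when the players lowered to $0$ meet every positive-weight paper of $x$. The cheapest such fractional attack is a minimum hitting set. By \cite{DS}, no polynomial-time algorithm has constant overhead in that game unless P${}={}$NP. In particular, optimal fractional attacks on it are NP-hard to find, as was conjectured in \cite{IBB}.

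\section{Technical Details}\label{s:tech}

In the \emph{reliability extension} $\overline v$ of a game $v$, each player $j$ is alive independently with probability $p_j$. The value $\overline v(S)$ is the expected value under $v$ of the live part of $S$.

A probability measure $\xi$ on $[0,1]$ defines a \emph{semivalue} \cite{DNW}. It gives player $x$ the amount
\[
\int_0^1\E\big[\overline v(S_t\cup\{x\})-\overline v(S_t)\big]\,d\xi(t),
\]
where $S_t$ contains each other player independently with probability $t$. Lebesgue measure gives the Shapley value \cite{Owen}, and the point mass at $1/2$ gives the Banzhaf value. We always assume that $\xi$ is \emph{nondegenerate}, meaning that $\xi((0,1))>0$.

\medskip\noindent\textbf{Attacks}
We use the fractional attacks of \cite{IBB}. Each player $j\ne x$ has a baseline reliability $p_j^*\in[0,1]$, and raising it costs $R_j>0$ per unit. Lowering a reliability never helps, by Lemma~\ref{l:formula} below.

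Let $J$ be the set of players that may be modified and have $p_j^*<1$. An \emph{attack} is a vector $y\in[0,1]^J$. It sets $p_j=p_j^*+(1-p_j^*)y_j$ and costs $\sum_jc_jy_j$, where $c_j=R_j(1-p_j^*)$. We write $F(y)$ for the resulting index of $x$, and identify subsets of $J$ with their indicator vectors. The minimum of $F$ over attacks of cost at most $B$ is denoted by $\OPT(B)$. Since $J$ is arbitrary, this includes the pairwise attacks of \cite{IBB}, in which some players are exempt.

\medskip\noindent\textbf{Rankings}
A ranking is an ordering of $J$. Following it means raising the coordinates from $0$ to $1$, one at a time and in that order. Let $y(\tau)$ be the attack reached after spending $\tau$, with $y(\tau)=J$ once all players are raised. The \emph{overhead} of the ranking is the infimum of all $\alpha$ such that
\[
F(y(\alpha B))\le\OPT(B)\qquad\text{for every }B>0 .
\]
A ranking is \emph{greedy} if it is produced as follows.

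\begin{framed}
\noindent - Start with $S=\emptyset$.

\noindent - While $S\neq J$, choose $j\in J\setminus S$ that maximizes $\big(F(S)-F(S\cup\{j\})\big)/c_j$, breaking ties arbitrarily. Append $j$ to the ranking and add it to $S$.
\end{framed}

Let $\gr(\xi)$ be the supremum of the overhead over all coverage instances and all their greedy rankings.

\begin{note}
Our lower bounds use full credit games, and for brevity they use zero baselines, which \cite{IBB} excludes. They remain true with small positive baselines and the same costs $c_j$. Indeed, they rest on strict inequalities, and a ranking that is not greedy stays so under small perturbations. In Theorem~\ref{t:limits}(b), inverse polynomial baselines preserve the gap.
\end{note}

\section{Closed-form formulas}\label{s:formulas}

From now on $k$ ranges over the papers of $x$, and $A_k$ is the set of the other authors of paper $k$. Put
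\[
\varphi(m)=\int_0^1(1-t)^m\,d\xi(t),\qquad
\Delta(m)=\varphi(m)-\varphi(m+1),\qquad
t_m=1-\frac{\Delta(m+1)}{\Delta(m)} .
\]
Thus $\Delta(m)=\int t(1-t)^m\,d\xi$ is what $x$ loses on a unit-weight paper when the number of live coauthors grows from $m$ to $m+1$. It is positive and tends to $0$. The numbers $t_m$ lie in $(0,1)$, and they are nonincreasing by the Cauchy--Schwarz inequality. For the Shapley value,
\[
\varphi(m)=\frac1{m+1},\qquad \Delta(m)=\frac1{(m+1)(m+2)},\qquad t_m=\frac2{m+3}.
\]

\begin{lemma}\label{l:formula}
Let $Z$ contain each $j\neq x$ with probability $p_j^*$, and let $Y$ contain each $j\in J$ with probability $y_j$, all independently. Then
\begin{align}
F(y)&=p_x\sum_kw_k\int_0^1\prod_{j\in A_k}(1-tp_j)\,d\xi(t)\notag\\
&=p_x\sum_kw_k\,\E\,\varphi\big(|A_k\cap(Z\cup Y)|\big).\label{e:F}
\end{align}
\end{lemma}

\begin{proof}
Player $x$ adds paper $k$ to $S_t$ exactly when $x$ is alive and no member of $A_k$ is both alive and in $S_t$. This gives the first formula. The second follows because $Z\cup Y$ contains each $j$ independently with probability $p_j$.
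\end{proof}

For the Shapley value we only have to integrate a univariate polynomial, so $F$ and a greedy ranking can be computed in polynomial time.

\section{Ranking attacks on the Shapley value}\label{s:shapley}

Our main result is the following.

\begin{theorem}\label{t:main}
For the Shapley value in any coverage game, with any baselines and linear costs, every greedy ranking satisfies
\[
F(y(\Lambda B))\le\OPT(B)\qquad\text{for all }B>0,
\]
where
\[
\Lambda=\frac32\sum_{s\ge1}\frac1s\ln\frac{s+3}{s+1}\le\frac{83}{36}<2.31 .
\]
\end{theorem}

The constant does not depend on the size of the network, its degrees, the weights or the costs.

\begin{corollary}
In the setting of Theorem~\ref{t:main}, let $z$ be any attainable level for the Shapley value of $x$. Following a greedy ranking until that value is at most $z$ costs at most $\Lambda$ times as much as the cheapest attack that achieves this. If all $c_j$ are equal, then raising the first $\lceil\Lambda r\rceil$ players (or all, if there are fewer) hurts $x$ at least as much as raising any $r$ players.
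\end{corollary}

The constant cannot be lowered very far. Let $\alpha_0=1.5936\ldots$ be the positive root of $\alpha=2(1-e^{-\alpha})$.

\begin{theorem}\label{t:limits}
Consider the Shapley value in full credit games.
\begin{itemize}
\item[a.] The worst-case overhead of greedy rankings is at least $\frac32\ln3>1.647$, even if every paper has three authors.
\item[b.] Fix $\alpha<\alpha_0$. Unless P${}={}$NP, no polynomial-time algorithm, given an instance and a budget $B$, always finds an attack $y$ of cost at most $\alpha B$ with $F(y)\le\OPT(B)$.
\end{itemize}
\end{theorem}

Since $\Lambda/\alpha_0<1.45$, the guarantee of the greedy ranking is within $45\%$ of the best guarantee available to an efficient attacker who knows the budget.

\section{Ranking attacks on other power indices}\label{s:semi}

Theorem~\ref{t:main} depends on the index as well as on the game. For a semivalue $\xi$ define
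\[
\kappa=\max\Big\{2,\ \sup_{m\ge0}\,(m+1)t_m\Big\}\in[2,\infty],\qquad
\lambda=\frac1{t_0}\ln\frac1{1-t_0}.
\]
For all $m$ we have $t_m\le-\ln(1-t_m)\le\lambda t_m$, and therefore
\[
mt_{2m}\le\ln\frac{\Delta(m)}{\Delta(2m)}\le\lambda mt_m .
\]
Hence $\kappa$ is finite exactly when $\Delta$ satisfies the \emph{doubling condition}
\[
\sup_m\ \Delta(m)/\Delta(2m)<\infty .
\]

\begin{theorem}\label{t:dichotomy}
For every nondegenerate semivalue $\xi$,
\[
\frac{\log_2\kappa}{400}\ \le\ \gr(\xi)\ \le\ 1+\lambda(2+\ln\kappa).
\]
In particular, greedy rankings have bounded overhead on coverage games if and only if $\Delta$ satisfies the doubling condition.
\end{theorem}

\begin{corollary}
Greedy rankings have bounded overhead for every Beta semivalue, that is, whenever $d\xi\propto t^{a-1}(1-t)^{b-1}dt$ with $a,b>0$. They have unbounded overhead for the Banzhaf value, and for every nondegenerate $\xi$ with $\xi((0,\varepsilon))=0$ for some $\varepsilon>0$.
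\end{corollary}

\begin{proof}
The number $t_m$ is the mean of $t$ under the probability measure proportional to $t(1-t)^md\xi$. It equals $(a+1)/(m+a+b+1)$ in the first case, and it is at least $\varepsilon$ in the second.
\end{proof}

The proof of Theorem~\ref{t:main} also applies to committee elections. The \emph{PAV score} of a committee is the sum over voters of $1+\frac12+\dots+\frac1m$, where $m$ is the number of members that the voter approves. \emph{Sequential PAV} repeatedly adds a candidate who increases this score the most \cite{LS}.

\begin{theorem}\label{t:pav}
In every election with at least $\lceil7k/4\rceil$ candidates, the first $\lceil7k/4\rceil$ candidates chosen by sequential PAV have PAV score at least that of every committee of size $k$.
\end{theorem}

\section{Proofs}\label{s:proofs}

\subsection{A potential for greedy rankings}

All our upper bounds come from one lemma. It applies to any objective of the form~\eqref{e:F} for which $\Delta$ is positive and tends to $0$, and $t_m$ is positive and nonincreasing. For $\sigma\ge0$ define
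\begin{equation}\label{e:mu}
\mu(\sigma)=\inf_{m,s\in\{0,1,2,\dots\}}\Big[\sigma\,s\,t_m+\frac{\Delta(m+s)}{\Delta(m)}\Big].
\end{equation}
This function is concave, so it is continuous for $\sigma>0$. Taking $m=0$ and $s$ large shows that $\mu(\sigma)\to\mu(0)=0$ as $\sigma\to0$. Moreover
\begin{equation}\label{e:mubounds}
\sigma\le\mu(\sigma)\le1\qquad\text{for }0\le\sigma\le1 .
\end{equation}
The upper bound comes from $s=0$. The lower bound holds because $\Delta(m+s)/\Delta(m)\ge(1-t_m)^s\ge\max\{0,1-st_m\}$.

\begin{lemma}\label{l:potential}
Suppose that $\Lambda=\int_0^1d\sigma/\mu(\sigma)$ is finite. Then every greedy ranking satisfies $F(y(\Lambda B))\le F(y^*)$ for every attack $y^*$ of cost at most $B$.
\end{lemma}

\begin{proof}
Since $F(y(\tau))$ is nonincreasing, we may assume that $y^*$ costs exactly $B>0$. Let $O$ contain each $j\in J$ with probability $y_j^*$, independently of the other choices and of $Z$ and $Y$. Put
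\[
m_k=|A_k\cap(Z\cup Y)|,\qquad s_k=|(A_k\cap O)\setminus(Z\cup Y)|,
\]
and define
\[
U(y)=p_x\sum_kw_k\,\E\,\varphi(m_k+s_k),\qquad
D(y)=p_x\sum_kw_k\,\E\big[s_k\Delta(m_k)\big].
\]
So $U$ is the value obtained by adding $y^*$ to the current attack, and $D$ is the sum of the separate effects of its players. Since $\varphi(m)-\varphi(m+s)\le s\Delta(m)$, we have
\begin{equation}\label{e:ends}
U(0)=F(y^*),\qquad F(y)\le U(y)+D(y).
\end{equation}
We will let $\sigma$ move from $0$ to $1$ in such a way that $U+\sigma D$ never increases along the ranking.

\smallskip\noindent\emph{Step 1: bounding $D$.}
Let $g_j=-\partial F/\partial y_j$. Write $m_k^{-j}$ and $s_k^{-j}$ for the two counts with player $j$ ignored. Then
\begin{equation}\label{e:g}
g_j=p_x\sum_{k:\,j\in A_k}w_k\,\E\big[\mathbf 1_{j\notin Z}\,\Delta(m_k^{-j})\big],
\qquad D=\sum_{i\in J}y_i^*(1-y_i)g_i .
\end{equation}
Each $g_i$ is independent of $y_i$ and nonincreasing in the other coordinates.

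Suppose that the ranking is raising player $j$ at time $\tau$, and put $\gamma=g_j/c_j$. When $j$ was chosen, every unfinished player $i$ had $g_i/c_i\le\gamma$. This remains true while $j$ is being raised. Therefore
\begin{equation}\label{e:D}
D\le\beta\gamma,\qquad\text{where }\ \beta(\tau)=\sum_{i\in J}c_iy_i^*(1-y_i(\tau)).
\end{equation}
Note that $\beta(0)=B$ and $\beta'=-y_j^*$, where primes denote derivatives in $\tau$.

\smallskip\noindent\emph{Step 2: the effect of raising $j$.}
Fix $\sigma\in[0,1]$. Consider a paper $k$ with $j\in A_k\setminus Z$, and put $(m,s)=(m_k^{-j},s_k^{-j})$. We compute the drop in $\varphi(m_k+s_k)+\sigma s_k\Delta(m_k)$ when $j$ enters $Y$.
\begin{itemize}
\item[-] If $j\notin O$, the counts change from $(m,s)$ to $(m+1,s)$. The drop is $\Delta(m+s)+\sigma st_m\Delta(m)\ge\mu(\sigma)\Delta(m)$.
\item[-] If $j\in O$, they change from $(m,s+1)$ to $(m+1,s)$. The drop is $\sigma[(s+1)\Delta(m)-s\Delta(m+1)]\ge\sigma\Delta(m)$.
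\end{itemize}
The event $j\in O$ is independent of $Z$, $m$ and $s$, and $y_j$ grows at rate $1/c_j$. Comparing with~\eqref{e:g}, we get
\begin{equation}\label{e:drop}
U'+\sigma D'\le-\rho\gamma,\qquad\text{where }\ \rho=(1-y_j^*)\mu(\sigma)+y_j^*\sigma\ge0 .
\end{equation}

\smallskip\noindent\emph{Step 3: choosing $\sigma$.}
If $\beta(\Lambda B)=0$, then $y(\Lambda B)\ge y^*$ coordinatewise and we are done. So assume that $\beta>0$ on $[0,\Lambda B]$.

The function $I(\sigma)=\int_\sigma^1du/\mu(u)$ decreases from $\Lambda$ to $0$ on $[0,1]$. Let $\Sigma$ be its inverse, extended by $0$ on $[\Lambda,\infty)$. Since $\mu$ is continuous and $\mu(0)=0$, the function $\Sigma$ is continuously differentiable, with derivative $-\mu(\Sigma)$. Put
\[
q(\tau)=\frac{\Lambda B-\tau}{\beta(\tau)},\qquad\sigma(\tau)=\Sigma(q(\tau)).
\]
Then $\sigma(0)=0$ and $\sigma(\Lambda B)=1$. Except at the finitely many times when the current player changes, $q'=(y_j^*q-1)/\beta$, and so
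\[
\beta\sigma'=\mu(\sigma)(1-y_j^*q).
\]
If $q\ge\Lambda$, the right side is $0$. Otherwise $q=I(\sigma)\ge1-\sigma$ by~\eqref{e:mubounds}, and the right side is at most $(1-y_j^*)\mu(\sigma)+y_j^*\sigma\mu(\sigma)$. In both cases $\beta\sigma'\le\rho$.

By~\eqref{e:D} we obtain $\sigma'D\le\rho D/\beta\le\rho\gamma$. Together with~\eqref{e:drop}, this shows that the continuous function $U+\sigma D$ is nonincreasing on $[0,\Lambda B]$. By~\eqref{e:ends}, it starts at $F(y^*)$ and ends at a value that is at least $F(y(\Lambda B))$.
\end{proof}

\subsection{Proof of Theorems~\ref{t:main} and~\ref{t:pav}}

We compute $\mu$ for the Shapley value. The first step is to show that only $m=0$ matters in~\eqref{e:mu}.

Let $m\ge1$, and take independent variables $P\sim\mathrm{Beta}(2,1)$ and $V\sim\mathrm{Beta}(3,m)$. By the product rule for Beta variables, $PV\sim\mathrm{Beta}(2,m+1)$. Given $V$, let $N\sim\mathrm{Bin}(s,V)$, independently of $P$. Then
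\[
\frac{\Delta(m+s)}{\Delta(m)}=\E(1-PV)^s=\E(1-P)^N=\E\,\frac{\Delta(N)}{\Delta(0)},
\qquad st_m=\frac{2s}{m+3}=t_0\,\E N .
\]
So the term of~\eqref{e:mu} for $(m,s)$ is an average of terms for pairs $(0,N)$. It follows that
\[
\mu(\sigma)=\inf_{s\ge0}\Big[\frac{2\sigma s}3+\frac2{(s+1)(s+2)}\Big].
\]

The lines with indices $s$ and $s+1$ meet at $\sigma_s=6/((s+1)(s+2)(s+3))$. These points decrease from $\sigma_0=1$ to $0$. Hence $\mu$ has slope $2s/3$ on $[\sigma_s,\sigma_{s-1}]$, and $\mu(\sigma_s)=6/((s+2)(s+3))$. Therefore
\[
\int_0^1\frac{d\sigma}{\mu(\sigma)}
=\sum_{s\ge1}\frac3{2s}\ln\frac{\mu(\sigma_{s-1})}{\mu(\sigma_s)}
=\sum_{s\ge1}\frac3{2s}\ln\frac{s+3}{s+1}.
\]
We have $\ln\frac{1+u}{1-u}\le2u+\frac{2u^3}{3(1-u^2)}$ for $0\le u<1$. Taking $u=1/(s+2)$ bounds the sum by
\[
\sum_{s\ge1}\frac3{s(s+2)}+\sum_{s\ge1}\frac1{s(s+1)(s+2)(s+3)}=\frac94+\frac1{18}=\frac{83}{36}.
\]
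Lemma~\ref{l:potential} now gives Theorem~\ref{t:main}.

For Theorem~\ref{t:pav}, let the voters be the papers and the candidates be the players. Use zero baselines, unit costs and $\varphi(m)=-\sum_{i=1}^m1/i$. Then $\Delta(m)=1/(m+1)$ and $t_m=1/(m+2)$. The argument above, with $P\sim\mathrm{Beta}(1,1)$ and $V\sim\mathrm{Beta}(2,m)$, gives
\[
\mu(\sigma)=\inf_{s\ge0}\Big[\frac{\sigma s}2+\frac1{s+1}\Big].
\]
The breakpoints are now $\sigma_s=2/((s+1)(s+2))$, with $\mu(\sigma_s)=2/(s+2)$. By the trapezoid bound for the logarithm,
\[
\int_0^1\frac{d\sigma}{\mu(\sigma)}=\sum_{s\ge1}\frac2s\ln\frac{s+2}{s+1}
\le\sum_{s\ge1}\frac1s\Big(\frac1{s+1}+\frac1{s+2}\Big)=\frac74 .
\]
Lemma~\ref{l:potential} completes the proof.\qed

\subsection{Proof of Theorem~\ref{t:limits}}

In both parts $p_x=1$ and all other baselines are $0$.

\medskip\noindent\textbf{a.}
Take $M$ papers of unit weight, where paper $i$ has authors $x,o,d_i$. Let $c_o=1$ and $c_{d_i}=3/(3M-2i+3)$.

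Suppose that $d_1,\dots,d_{i-1}$ have been raised. The ratio of gain to cost for $o$ is
\[
\frac{i-1}6+\frac{M-i+1}2=\frac{3M-2i+2}6 .
\]
For $d_i$ it is $(3M-2i+3)/6$, and for the later $d$'s it is smaller than for $d_i$. So the greedy ranking starts with $d_1,\dots,d_M$, and it reaches the value $M/2$ only after raising all of them. Raising $o$ reaches $M/2$ at cost $1$. Finally, $\sum_ic_{d_i}$ tends to $\int_0^13\,du/(3-2u)=\frac32\ln3$ as $M\to\infty$.

\medskip\noindent\textbf{b.}
We combine Feige's partition gadget \cite{Feige} with the following form of Label Cover \cite[Proposition 3.2]{BFF}. An instance is a regular $h$-uniform hypergraph $(V,E)$, with maps $\pi_{e,v}:\mathcal L\to[K]$ for $v\in e\in E$. For all fixed $h\ge2$ and $\delta>0$ there is a constant $K$ for which it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[-] YES: for some labeling $f:V\to\mathcal L$, in every edge $e$ all the values $\pi_{e,v}(f(v))$, $v\in e$, are equal.
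\item[-] NO: for every labeling, two of these values coincide in at most a $\delta$ fraction of the edges.
\end{itemize}

We may assume that $\alpha\ge1$. Since $\alpha<\alpha_0$, we have $\int_0^1e^{-\alpha t}dt>1/2$. So we can fix $h$ and $\varepsilon>0$ with
\[
\int_0^1(1-t/h)^{\alpha h}\,dt>\frac12+2\varepsilon .
\]
Put $M=\alpha h/\varepsilon$ and $\delta=\varepsilon/M^2$.

The players other than $x$ are the pairs $(v,\ell)\in V\times\mathcal L$, each of cost $1$. For each edge $e=(v_1,\dots,v_h)$ and each $a\in[h]^K$ there is a paper $(e,a)$ of weight $1/(|E|h^K)$. Its authors are $x$ and all $(v_i,\ell)$ such that coordinate $\pi_{e,v_i}(\ell)$ of $a$ equals $i$. The budget is $B=|V|$.

In the YES case, raising the players $(v,f(v))$ gives every paper exactly one live coauthor. So $\OPT(B)\le1/2$.

In the NO case, let $y$ have cost at most $\alpha B$. Draw $Y$ as in Lemma~\ref{l:formula}, and draw an edge $e$ uniformly. Let $n_e$ be the number of members of $Y$ at the vertices of $e$. Regularity gives $\E n_e\le\alpha h$, and so $\Pr[n_e>M]\le\varepsilon$.

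Call $e$ \emph{conflicting} if two members of $Y$ at different vertices of $e$ project to the same element of $[K]$. For fixed $Y$, give each vertex a uniformly random label among those it has in $Y$, or any label if it has none. A conflicting edge with $n_e\le M$ then has two coinciding values with probability at least $1/M^2$. Such edges therefore form at most a $\delta M^2=\varepsilon$ fraction of $E$. Altogether, $e$ is conflicting with probability at most $2\varepsilon$.

Suppose that $e$ is not conflicting, and choose $a$ uniformly. The $n_{e,r}$ members of $Y$ that project to $r\in[K]$ lie at one vertex. With probability $1/h$ they are all authors of $(e,a)$, and otherwise none is. These events are independent for different $r$. If $m$ denotes the number of authors of $(e,a)$ in $Y$, Jensen's inequality gives
\[
\E_a(1-t)^m=\prod_{r\in[K]}\Big(1-\frac1h+\frac{(1-t)^{n_{e,r}}}h\Big)\ge(1-t/h)^{n_e}.
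\]
The right side is at most $1$, and it is convex and nonincreasing in $n_e$. Hence
\[
F(y)\ge\int_0^1(1-t/h)^{\alpha h}\,dt-2\varepsilon>\frac12 .
\]
Evaluating $F$ at the output of the supposed algorithm would distinguish the two cases.\qed

\subsection{Proof of Theorem~\ref{t:dichotomy}: the upper bound}

Assume that $\kappa<\infty$, and let $G(u)=\lambda\int_0^u\min\{1,\kappa/z\}\,dz$. For $i\ge1$ we have $t_{m+i-1}\le\min\{t_m,\kappa/i\}$. Hence
\[
\ln\frac{\Delta(m)}{\Delta(m+s)}\le\lambda\sum_{i=1}^s\min\{t_m,\kappa/i\}\le G(st_m),
\]
and so $\mu(\sigma)\ge\inf_{u\ge0}\,[\sigma u+e^{-G(u)}]$.

For $r\ge1$ put $\sigma(r)=e^{-G(r)}/r$. This decreases from $e^{-\lambda}$ to $0$. Considering $u\ge r$ and $u\le r$ separately gives $\mu(\sigma(r))\ge e^{-G(r)}=r\sigma(r)$. Therefore
\[
\int_0^{e^{-\lambda}}\frac{d\sigma}{\mu(\sigma)}
\le\int_1^\infty\Big(G'(r)+\frac1r\Big)\frac{dr}r=\lambda(\ln\kappa+1)+1 .
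\]
By~\eqref{e:mubounds}, the integral over $[e^{-\lambda},1]$ is at most $\lambda$. Now apply Lemma~\ref{l:potential}.\qed

\subsection{Proof of Theorem~\ref{t:dichotomy}: the lower bound}

Let $T\ge1$ be an integer with $\kappa>2^{200T}$. We construct an instance in which every greedy ranking satisfies $F(y(T))>\OPT(1)$, so that $\gr(\xi)\ge T$. This suffices. If $\kappa=\infty$, then $T$ is arbitrary. If $400<\log_2\kappa<\infty$, take $T=\lceil(\log_2\kappa)/400\rceil$. Otherwise use the trivial bound $\gr(\xi)\ge1$.

The instance has many levels of papers. The optimal attack serves all levels at once, while the greedy ranking spends a constant amount on each level in turn.

\medskip\noindent\emph{A range in which $\Delta$ decays geometrically.}
Put $L=192T$ and $H=2^L(6T+1)$, so that $\kappa>4H$. Let $b_i=2^it_{2^i}$. For $2^i\le n<2^{i+1}$ we have $(n+1)t_n\le2b_i$, so some $b_i$ exceeds $2H$. Take the least such $i$. It is positive, because $b_0<1$.

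Put $m=2^{i-1}$ and $\theta=t_m$. From $b_{i-1}<b_i\le2b_{i-1}$ we get $t_{2m}\ge\theta/2$ and $m\theta>H$. Consequently
\begin{equation}\label{e:geom}
\Delta(m+s)\le e^{-\theta s/2}\Delta(m)\qquad\text{for }0\le s\le m .
\end{equation}

\medskip\noindent\emph{The instance.}
Let $s_0=1$. For $1\le l\le L$ let $s_l=2^l\lceil6T/\theta\rceil$ and $u_l=\theta s_l$. Then $u_l\ge12lT$. Also $u_L\le H$, so $s_L\le m$. Put $\eta=1/(12s_L)$ and $N=T/\eta$. Besides $x$, which has $p_x=1$, the players are:
\begin{itemize}
\item[-] $m$ players of baseline $1$;
\item[-] a set $O$ of $s_L$ players, each of baseline $0$ and cost $1/s_L$;
\item[-] for each \emph{type} $i\in\{0,\dots,L\}$, $N$ \emph{decoys}, each of baseline $0$ and cost $\eta$.
\end{itemize}

For $0\le l\le L$, a \emph{random paper of level $l$} has the following authors, all chosen independently. It has $x$, the $m$ reliable players and a uniformly random $s_l$-subset of $O$. It has each decoy of type $i$ with probability
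\[
6\eta s_l\ \text{ if }i=l,\qquad 3\eta s_l\ \text{ if }i<l,\qquad 0\ \text{ if }i>l .
\]
The game contains every possible paper of level $l$, with weight $W_l$ times its probability. The numbers $W_l$ are defined by
\[
s_0W_0\Delta(m)=1,\qquad s_lW_l\Delta(m)=e^{u_l/4}\quad(l\ge1).
\]

Given a set $S$ of raised decoys, let $r_l$ be the number of them on a random paper of level $l$. Put $D_l=s_lW_l\,\E\Delta(m+r_l)$, and write $D_l^0$ for its value at $S=\emptyset$. Since $u_l\ge12$,
\begin{equation}\label{e:gap}
\ln\frac{D_l^0}{2D_{l-1}^0}\ge\frac{u_l}8-\ln2\ge\frac{u_l}{16}>0\qquad(1\le l\le L).
\end{equation}
Raising a decoy of type $i>l$ leaves $D_l$ unchanged. For $l\ge1$, raising any decoy multiplies $D_l$ by at least
\begin{equation}\label{e:rate}
1-6\eta s_l\theta\ge e^{-12\eta u_l},
\end{equation}
because $t_{m+r}\le\theta$ for all $r\ge0$ and $6\eta u_l\le1/2$.

\medskip\noindent\emph{The greedy choices.}
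As long as only decoys have been raised, the ratio of gain to cost is
\[
\sum_lD_l\ \text{ for a member of }O,\qquad
6D_i+3\sum_{l>i}D_l\ \text{ for an unused decoy of type }i .
\]
No type is exhausted before any of the first $N$ choices, and type $0$ always beats the members of $O$. So the first $N$ choices are decoys, and together they cost $T$. Comparing types $i$ and $i+1$ shows that
\begin{equation}\label{e:switch}
\text{type }i<L\text{ can be chosen only when }D_{i+1}\le2D_i .
\end{equation}

We claim that none of these $N$ decoys has type $0$. Suppose otherwise. Let $n_i$ be the number of choices made before the first decoy of type at most $i$. Then $0=n_L\le\dots\le n_0<N$, and after $n_i$ choices we have $D_l=D_l^0$ for all $l\le i$.

Fix $i<L$. By~\eqref{e:gap} and~\eqref{e:switch}, choice number $n_i+1$ cannot have type less than $i$. It therefore has type $i$, and $D_{i+1}\le2D_i^0$ just before it. After $n_{i+1}$ choices we still had $D_{i+1}=D_{i+1}^0$. So~\eqref{e:gap} and~\eqref{e:rate} give
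\[
12\eta u_{i+1}(n_i-n_{i+1})\ge\frac{u_{i+1}}{16}.
\]
Dividing by $u_{i+1}$ and summing over $i$, we get $n_0\ge L/(192\eta)=N$. This contradiction proves the claim.

\medskip\noindent\emph{Comparison with $O$.}
Let $S=y(T)$ be the set of the first $N$ choices. Then
\[
F(S)-F(O)=\sum_{l=0}^LW_l\,\E\big[\varphi(m+r_l)-\varphi(m+s_l)\big].
\]
By the claim $r_0=0$, so level $0$ contributes $W_0\Delta(m)=1$. For $l\ge1$ we have $\E r_l\le6Ts_l$ and
\[
\varphi(m+r_l)\ge\varphi(m+s_l+r_l)\ge\varphi(m+s_l)-r_l\Delta(m+s_l).
\]
By~\eqref{e:geom}, level $l$ contributes at least
\[
-6Ts_lW_l\Delta(m+s_l)\ge-6Te^{-u_l/4}\ge-6Te^{-3lT}.
\]
Hence $F(S)-F(O)\ge1-6T/(e^{3T}-1)>0$. Since $O$ costs $1$, this proves that $F(y(T))>\OPT(1)$.\qed

\section{Related work}

The model, and the idea of ranking players by their effect on the victim, come from \cite{IBB}. The optimal orders found there for $\Gamma_{NC_1}$ on complete graphs and stars, and for two-author full credit games, are greedy rankings in our sense. Theorem~\ref{t:main} gives a guarantee for the same rule on all coverage games.

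The decrease $F(\emptyset)-F(S)$ is a monotone submodular function. The classical analysis \cite{NWF} shows that $\alpha$ times the budget buys a $1-e^{-\alpha}$ fraction of the optimal decrease, which never reaches the optimum. The closest earlier result on reaching it is Wolsey's \cite{Wolsey}, whose factor is logarithmic in a ratio of marginal gains of the instance. Theorems~\ref{t:main} and~\ref{t:dichotomy} replace that factor by a constant for our objectives, and say for which indices this is possible. The separate treatment of greedy choices that belong to the optimum, used in Step 2 of Lemma~\ref{l:potential}, goes back to Conforti and Cornu\'ejols \cite{CC}.

With zero baselines and equal costs, maximizing the decrease is a \emph{concave coverage} problem. Optimal approximation ratios at a fixed budget are known for PAV \cite{DMMS} and for general sublinear concave rewards \cite{BFF}. The reduction in Theorem~\ref{t:limits}(b) follows the pattern of these papers and of \cite{Feige}. Their algorithms are given the budget and obtain a fraction of the optimum.

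In \emph{incremental maximization} one also looks for a single ordering for all budgets, but the loss is measured in value. Bienkowski et al.\ \cite{BBB} obtain ratio $1.373$ for monotone submodular functions under cardinality constraints, given access to optimal solutions. When the loss is measured in cost, the doubling method of online bidding \cite{CKNY} turns optimal attacks into nested attacks with overhead $4$. Theorem~\ref{t:main} has a smaller constant and does not need optimal attacks, which are NP-hard to find.

\section{Conclusions and open issues}

In coverage games, one efficiently computable ranking matches every optimal attack on the Shapley value at less than $2.31$ times its cost. For other nondegenerate semivalues, greedy rankings give a constant factor exactly when the marginal losses satisfy the doubling condition.

We have not determined the exact constants for the Shapley value. The worst-case overhead lies in $[\frac32\ln3,\Lambda]$ for greedy rankings and in $[7/6,\Lambda]$ for the best ranking of an instance. For rankings computed in polynomial time it lies in $[\alpha_0,\Lambda]$, unless P${}={}$NP. It would be interesting to know whether doubling the budget always suffices for the greedy ranking.

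Theorem~\ref{t:dichotomy} concerns greedy rankings only, and does not rule out other good rankings for the Banzhaf value. Threshold centrality games also remain open. There an attacker may want to raise some reliabilities and lower others, so even the right notion of a ranking is unclear.

\end{document}
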